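# Every Model Learned by Noisy Gradient Descent Is Approximately a Superposition of Models Learned from Few Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models learned by gradient descent have been described as kernel machines that store their training examples in superposition. The kernel in that description is itself computed from the whole training set, so it leaves open how the model depends on the data. We show that, once noise is added to the gradient steps, a kernel fixed in advance suffices, provided it matches the query against several examples at a time. At inverse temperature $\beta$, accuracy $\delta$ is reached by matching $O(\beta^3+\beta^2\log(1/\delta))$ examples at a time. This holds for every architecture, smooth bounded loss, training set and training time, and it is optimal among kernels of magnitude polynomial in $1/\delta$. For $m$ independent examples, matching one at a time gives error $O(\beta^3/m)$, with a modified path kernel that depends on the data distribution but not on the sample. This rate is also optimal.

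## 1. Introduction

Domingos (2020) argued that a model learned by gradient descent, whatever its architecture, holds its training examples in superposition and predicts by matching the query against them. His evidence is an identity that writes the model as a weighted sum of path kernels. The identity falls short of the claim in two ways: the weights depend on the query, and the kernel depends on the training path, and hence on all the examples jointly. Later versions obtain constant weights by moving the loss into the kernel (Chen et al., 2023, 2025), or account for finite step sizes (Bell et al., 2023; Guo et al., 2026). In all of them the kernel is still a product of the training run it is meant to explain. Kernels fixed in advance are known in special regimes, such as infinite width (Jacot et al., 2018).

Here we prove a superposition principle that holds for all architectures and does not refer to the training run. It applies to gradient descent with Gaussian noise and weight decay, in the same limit of small learning rate. The distribution of the weights learned from any training set is, to exponential accuracy, a signed combination of the distributions learned from small random subsets of it. The coefficients are universal, and the subset sizes depend only on the noise level and the accuracy. The expected prediction is therefore a higher-order kernel machine with a predefined kernel. We determine the order required up to a constant factor. We also find the noise level, $\beta\asymp m^{1/3}$, at which the model can cease to be a sum over single examples.

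## 2. Subset Kernels

Let $f_w(x)\in[-1,1]$ be the output of a model with parameters $w\in\mathbb R^d$ on query $x$. Let $\ell(w,z)\in[0,1]$ be its loss on example $z$. We assume that $f$ is measurable in $w$ and $\ell$ is smooth in $w$, with no bound on its derivatives. We identify a training set $S=(z_1,\dots,z_m)$ with its empirical distribution. For any finitely supported $\mu$ we write $L_\mu(w)=\sum_z\mu(z)\ell(w,z)$.

Noisy gradient descent at inverse temperature $\beta\ge1$ draws $w_0$ from the standard Gaussian distribution $\nu$ and iterates
$$w_{s+1}=w_s-\epsilon\big(\nabla L_\mu(w_s)+w_s/\beta\big)+\sqrt{2\epsilon/\beta}\,g_s,$$
where the $g_s$ are independent standard Gaussians. We study its limit as $\epsilon\to0$, in the time variable $t=s\epsilon/\beta$:
$$dw_t=-\big(w_t+\nabla V(w_t)\big)\,dt+\sqrt2\,dB_t,\qquad V=\beta L_\mu. \tag{1}$$

Fix any training time $T>0$. Let $p_\mu$ be the density of $w_T$ with respect to $\nu$, and let $y_\mu(x)=\int f_w(x)\,p_\mu\,d\nu$ be the expected prediction. We measure errors in the density by the norm
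$$\|g\|_\mu^2=\int \frac{|g|^2}{p_\mu}\,d\nu .$$
By Cauchy–Schwarz, $\int|g|\,d\nu\le\|g\|_\mu$, so a bound in this norm covers all queries at once. Throughout, $C$ denotes an absolute constant.

**Definition 1.** A *kernel machine of order $k$* maps a training set $(z_1,\dots,z_m)$ to the model
$$y(x)=\frac1{m^k}\sum_{i_1,\dots,i_k=1}^m K(x;z_{i_1},\dots,z_{i_k}).$$
The kernel $K$ is *predefined* if it depends neither on the training set nor on its size.

The examples include their labels, so order one covers sums of the form $\frac1m\sum_i y_i^*K(x,x_i)+b(x)$. We do not require $K$ to be positive definite.

**Definition 2.** For integers $r,N\ge1$, let $n_j=(r+j)N$ and $c_j=\prod_{i\ne j}\frac{r+j}{j-i}$, where $i$ and $j$ range over $1,\dots,r$. The *subset kernel* of order $k=2rN$ is
$$K(x;z_1,\dots,z_k)=\sum_{j=1}^r c_j\,y_{(z_1,\dots,z_{n_j})}(x).$$

This kernel is predefined. Our main result is that it reproduces training on a data set of any size.

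**Theorem 1.** *For every $\beta\ge1$ and $0<\delta\le1/2$ there are $r$ and $N$, depending only on $\beta$ and $\delta$, with*
$$k=2rN\le C\beta^2\big(\beta+\ln(1/\delta)\big),\qquad \sum_j|c_j|\le\delta^{-7},$$
*such that the following holds for every model, loss, training time and training set $S$. If $S_n$ consists of $n$ independent uniform draws from $S$, then*
$$\Big\|\,p_S-\sum_{j=1}^r c_j\,\mathbb E\,p_{S_{n_j}}\Big\|_S\le\delta .$$
*In particular, the subset kernel machine is within $\delta$ of $y_S(x)$ at every query $x$.*

The proof rests on two lemmas. The first bounds all derivatives of the learned distribution with respect to the data, uniformly in $T$.

**Lemma 1.** *Let $\mu$ range over the distributions on a finite set of examples. The map $\mu\mapsto p_\mu\in L^2(\nu)$ is infinitely differentiable. If each of $\xi_1,\dots,\xi_j$ is a difference of two such distributions, then*
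$$\big\|D^jp_\mu[\xi_1,\dots,\xi_j]\big\|_\mu\le\Lambda_j^{\,j},\qquad \Lambda_j=40\beta\sqrt{j(\beta+j)}.$$

**Proof.** We extend the density to complex perturbations of the loss and apply Cauchy's estimate.

Let $\pi=e^{-V}\nu$, and let $H^1$ be the space of functions $u$ with $u,\nabla u\in L^2(\nu)$. For a complex function $a$ with $\|a-1\|_\infty<1$, let $A_a$ be the operator on $L^2(\pi)$ associated with the form $\int a\,\nabla u\cdot\nabla\bar v\,d\pi$ on $H^1$. We use two standard facts.

- The operators $e^{-tA_a}$ form an analytic semigroup of contractions on $L^2(\pi)$, and they depend holomorphically on $a$ (Kato, 1976, Sections VII.4 and IX.1–2).
- For any smooth bounded $V$, the diffusion (1) does not explode, is reversible with respect to $\pi$, and has transition semigroup $e^{-tA_1}$ (Bakry et al., 2014, Chapter 3).

The density of $w_t$ with respect to $\pi$ is therefore $\rho_t=e^{-tA_1}e^V$, which takes values in $[1,e^\beta]$. Since $p_\mu=e^{-V}\rho_T$,
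$$e^{-\beta}\le p_\mu\le e^\beta,\qquad \|g\|_\mu\le e^\beta\|g\|_{\mu'}\quad\text{for all }\mu,\mu'. \tag{2}$$

Until Step 4, suppose that the losses have compact support in $w$. The drift in (1) is then globally Lipschitz, so $\nabla\rho_t$ is bounded on bounded time intervals. The function $A_1\rho_t=e^{-tA_1}A_1e^V$ is bounded as well. These bounds serve only to justify the differentiation and integration by parts in Step 1.

*Step 1: a moving norm.* Fix $0<\gamma\le1/2$, put $\theta=1-\gamma^2$, and define
$$\|u\|_{(t)}^2=\int|u|^2\rho_t^{-\theta}\,d\pi .$$
We claim that, for $s,t\ge0$,
$$\|a-1\|_\infty\le\gamma\quad\Longrightarrow\quad\|e^{-sA_a}u_0\|_{(t+s)}\le\|u_0\|_{(t)}. \tag{3}$$

Write $u=e^{-sA_a}u_0$ and $\rho=\rho_{t+s}$. For $s>0$,
$$\frac d{ds}\int|u|^2\rho^{-\theta}d\pi=-2\,\mathrm{Re}\int a\,\nabla u\cdot\nabla(\bar u\rho^{-\theta})\,d\pi+\theta\int\nabla\rho\cdot\nabla(|u|^2\rho^{-\theta-1})\,d\pi .$$
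The integration by parts in the last term holds for bounded $u\in H^1$, and extends to all of $H^1$ by density. Substitute $Y=u\nabla\ln\rho$ and $X=\nabla u-\theta Y$. The right side becomes
$$-\int\Big(2\,\mathrm{Re}(a)\,|X|^2+2\theta\,\mathrm{Re}\big((a-1)\,Y\cdot\bar X\big)+\theta\gamma^2|Y|^2\Big)\rho^{-\theta}\,d\pi .$$
Since $2\,\mathrm{Re}\,a\ge1\ge\theta$, the expression in parentheses is at least $\theta(|X|-\gamma|Y|)^2\ge0$. This proves (3).

*Step 2: complex losses.* Let $\zeta$ be a complex linear combination of the losses with $\|\zeta\|_\infty\le\gamma/8$. Put $A=A_{e^{-\zeta}}$ and $h=1-e^{-\zeta}$, so that $\|h\|_\infty\le\gamma/7$. For real $\zeta$, the diffusion with potential $V+\zeta$ has generator $-e^\zeta A$. Step 1 controls $A$, and we handle the factor $e^\zeta$ by a series. Define
$$G_n(\tau)=\tau^n\int e^{-\tau s_nA}\,h\,e^{-\tau s_{n-1}A}\cdots h\,e^{-\tau s_0A}\rho_0\;ds,$$
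where the integral is over the simplex $s_i\ge0$, $\sum_is_i=1$, with total mass $1/n!$.

Let $t>0$, and let $\tau$ be complex with $|\tau-t|\le\gamma t/2$. Then $\tau A=tA_a$ with $a=(\tau/t)e^{-\zeta}$, and
$$\|a-1\|_\infty\le\frac\gamma2+\frac54\cdot\frac\gamma7<\gamma .$$
Apply (3) to each exponential in turn. The $i$th one advances the index of the norm by $ts_i$, so
$$\|G_n(\tau)\|_{(t)}\le\frac1{n!}\Big(\frac{5\gamma t}{28}\Big)^n\|\rho_0\|_{(0)} .$$
Cauchy's estimate on the disc gives
$$\|G_n^{(n)}(t)\|_{(t)}\le(5/14)^n\|\rho_0\|_{(0)},$$
and also $G_n^{(i)}(t)=O(t^{n-i})$ for $i<n$. The norms $\|\cdot\|_{(t)}$ are equivalent to that of $L^2(\pi)$, uniformly in $t$. Hence the series
$$u_t=\sum_{n\ge0}G_n^{(n)}(t)$$
converges uniformly in $t>0$ and in $\|\zeta\|_\infty\le1/16$. Its sum is bounded and continuous in $t$, and holomorphic in $\zeta$.

To identify $u_t$, take $\zeta$ real and let $R=(\lambda+A)^{-1}$ for $\lambda>0$. Since $G_n$ is an iterated convolution, its Laplace transform is $R(hR)^n\rho_0$. Its derivatives of order below $n$ vanish at $0$, so the Laplace transform of $u_t$ is
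$$\sum_n\lambda^nR(hR)^n\rho_0=(\lambda+A-\lambda h)^{-1}\rho_0=(\lambda+e^\zeta A)^{-1}e^\zeta\rho_0 .$$
The series converges because $\|\lambda R\|\le1$ and $\|h\|_\infty<1$. By uniqueness of Laplace transforms, $u_t$ is the density, with respect to $e^{-\zeta}\pi$, of the diffusion with potential $V+\zeta$ started from $\nu$.

Thus $e^{-V-\zeta}u_T$ extends the learned density holomorphically to complex $\zeta$. Using $\rho_T\ge1$ and $\|\rho_0\|_{(0)}^2=\int e^{\gamma^2V}d\nu\le e^{\beta\gamma^2}$, we get
$$\|e^{-V-\zeta}u_T\|_\mu\le e^{1/16}\|u_T\|_{(T)}\le\tfrac{14}9e^{1/16}\|\rho_0\|_{(0)}\le2e^{\beta\gamma^2/2}. \tag{4}$$

*Step 3: derivatives.* Take $\gamma=\frac12\sqrt{j/(\beta+j)}$ and $\zeta=\sum_{i=1}^jt_i\beta L_{\xi_i}$, with complex $|t_i|\le\gamma/(8j\beta)$. Since $|L_{\xi_i}|\le1$, inequality (4) applies. Cauchy's estimate on this polydisc gives
$$\big\|D^jp_\mu[\xi_1,\dots,\xi_j]\big\|_\mu\le2e^{j/8}\big(16\beta\sqrt{j(\beta+j)}\big)^j\le\Lambda_j^{\,j}.$$

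*Step 4: general losses.* Multiply the losses by smooth, compactly supported cutoffs with values in $[0,1]$ that equal $1$ on larger and larger balls. The modified diffusion agrees with the original one until it leaves the ball. So for each $\mu$ the densities converge in $L^1(\nu)$, and by (2) also in $L^2(\nu)$. Their derivatives of each order are bounded in $L^2(\nu)$, uniformly in $\mu$ and the cutoff. Each derivative is therefore approximated uniformly by difference quotients, and converges too. The bounds pass to the limit. ∎

The second lemma shows that a Taylor expansion around a distribution remains accurate at a random sample from it. This is not immediate: for an expressive model, $L_S-L_\mu$ need not be small in the supremum norm.

**Lemma 2.** *Let $S$ consist of $m$ independent draws from a finitely supported $\mu$. For $r\ge1$ let*
$$R_r=p_S-\sum_{j<r}\frac1{j!}D^jp_\mu[(S-\mu)^j],\qquad \eta=\frac{C_0\beta^2(\beta+r)}m,$$
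*where $C_0=120^4$. If $\eta\le1$, then $\mathbb E\|R_r\|_\mu^2\le\eta^r$.*

**Proof.** Let $\xi_i=\mathbf 1_{z_i}-\mu$, where $\mathbf 1_z$ is the point mass at $z$. The $\xi_i$ are independent with mean zero, and $S-\mu=\frac1m\sum_i\xi_i$. Fix $s\in[0,1]$ and put $\mu'=\mu+s(S-\mu)$. Then
$$\mathbb E\big\|D^rp_{\mu'}[(S-\mu)^r]\big\|_\mu^2=\frac1{m^{2r}}\sum_{i_1,\dots,i_{2r}}\mathbb E\big\langle D^rp_{\mu'}[\xi_{i_1},\dots,\xi_{i_r}],\,D^rp_{\mu'}[\xi_{i_{r+1}},\dots,\xi_{i_{2r}}]\big\rangle_\mu. \tag{5}$$

Consider a term in which exactly $u$ indices occur just once. Replace its base point $\mu'$ by the distribution $\mu+\frac sm\sum_it_i\xi_i$, where $t_i\in[0,1]$ for those $u$ indices and $t_i=1$ for all others. If one of the variables $t_i$ is zero, the inner product is linear in $\xi_i$ and has mean zero. The term therefore equals the integral over $[0,1]^u$ of its mixed derivative in these variables. By the product rule, Lemma 1 and (2), it is at most
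$$e^{2\beta}(2/m)^u\Lambda^{2r+u},\qquad\Lambda=\Lambda_{3r}.$$

The other $v=2r-u$ positions take at most $q=\lfloor v/2\rfloor$ distinct values. Since $q\le r\le m$, they can be filled in at most $\binom mq q^v\le(3mr)^{v/2}$ ways. So there are at most $\binom{2r}um^u(3mr)^{v/2}$ such terms. Summing over $u$ bounds (5) by
$$e^{2\beta}\Big(\frac{\Lambda(2\Lambda+\sqrt{3mr})}m\Big)^{2r}.$$

Let $\lambda_r=120\beta\sqrt{(\beta+r)/m}$, so that $\Lambda\le\lambda_r\sqrt{mr}$. Whenever $\lambda_r\le1$, Taylor's formula with integral remainder and $r!\ge(r/e)^r$ give
$$\big(\mathbb E\|R_r\|_\mu^2\big)^{1/2}\le e^\beta(11\lambda_r)^r .$$
At $s=0$ no change of norm is needed. The same computation then bounds the root mean square of the $j$th Taylor term by $(11\lambda_j)^j$, without the factor $e^\beta$.

To remove that factor from the remainder, expand further, to order $n=\max(r,\lceil\beta\rceil)$. Then $R_r$ is the sum of $R_n$ and the Taylor terms of orders $r,\dots,n-1$. We have $e^\beta\le e^n$, $11e<30$, and $\lambda_j\le2\lambda_r$ for $j\le n$. Since $120\lambda_r=\sqrt\eta\le1$,
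$$\big(\mathbb E\|R_r\|_\mu^2\big)^{1/2}\le\sum_{j\ge r}(60\lambda_r)^j\le(120\lambda_r)^r=\eta^{r/2}.\qquad∎$$

**Proof of Theorem 1.** Take $r=\lceil\log_2(1/\delta)\rceil$ and $N=\lceil22^2C_0\beta^2(\beta+r)/r\rceil$. This gives the stated bound on $k$. For $n\ge rN$, apply Lemma 2 to the sample $S_n$ from the distribution $\mu=S$. The expected remainder has norm at most $22^{-r}$.

For $j\ge1$, expand $\mathbb E\,D^jp_S[(S_n-S)^j]$ as $n^{-j}$ times a sum over $j$-tuples of indices. Group the tuples by which of their entries coincide. A pattern in which some index occurs just once contributes zero. Any other pattern has $q\le j/2$ distinct indices, and contributes $n(n-1)\cdots(n-q+1)$ equal terms whose value does not depend on $n$. The expectation is thus a polynomial in $1/n$ of degree below $j$, with no constant term. Hence there is a polynomial $\Pi$ of degree below $r$ such that
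$$\Pi(0)=p_S,\qquad\|\mathbb E\,p_{S_n}-\Pi(1/n)\|_S\le22^{-r}\quad\text{for all }n\ge rN. \tag{6}$$

The numbers $c_j=\prod_{i\ne j}n_j/(n_j-n_i)$ are the Lagrange weights that extrapolate from the nodes $1/n_j$ to $0$. So $\sum_jc_j\Pi(1/n_j)=p_S$. They satisfy
$$\sum_j|c_j|\le\sum_j\frac{(2r)^{r-1}}{(j-1)!\,(r-j)!}=\frac{(4r)^{r-1}}{(r-1)!}\le11^r\le\delta^{-7}.$$
The total error is at most $11^r22^{-r}\le\delta$. Integrating against $f_w(x)$ gives the statement about predictions. ∎

**Remark 1.** The proof uses derivatives of every order up to $\log(1/\delta)$ and beyond. A stability bound, which controls only the first derivative, could not replace them. Lipschitz functions such as $|s-1/2|$ admit no polynomial approximation at an exponential rate.

Both terms in the order $\beta^3+\beta^2\ln(1/\delta)$ are necessary, even for a model with one parameter.

**Theorem 2.** *For every $Q\ge0$ there is $c>0$ with the following property. For all $\beta\ge1/c$ and $0<\delta\le c$ there are a one-parameter model, a query $x$ and a training time such that every predefined kernel with $|K|\le\delta^{-Q}$ whose machine is within $\delta$ of $y_S(x)$ for all $S$ has order*
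$$k\ge c\,\beta^2\big(\beta+\ln(1/\delta)\big).$$

The models have two possible examples, $z^0$ and $z^1$. We write $y(s)$ for the expected prediction when a fraction $s$ of the training set equals $z^1$. The two losses can be prescribed freely: use the loss $(1-y^*y)/2$, give both examples the label $y^*=1$, and let the outputs on them be $1-2\ell$. The query is a third input.

In the first model, the data set the speed of training. We use a classical homogenization theorem (Lifson and Jackson, 1962; Bensoussan et al., 1978, Chapter 3). Let $U:\mathbb R\to\mathbb R$ be smooth with $U'$ Lipschitz, and let $q$ be smooth and periodic. As $\omega\to\infty$, the solution of
$$dw=-\big(U'(w)+\omega q'(\omega w)\big)dt+\sqrt2\,dB$$
converges in law to $(W_{\kappa t})_{t\ge0}$. Here $dW=-U'(W)\,dt+\sqrt2\,dB$ with the same initial law, and $1/\kappa$ is the product of the averages of $e^q$ and $e^{-q}$ over a period.

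**Lemma 3.** *There is an absolute $c_0>0$ such that the following holds for all large $\alpha$. On the interval $I=\{s:|s-\frac12|\le1/\alpha\}$ there is a smooth function $M$ with $M(\frac12)=0$ and $M'\ge c_0\alpha^{3/2}$. For every $\beta\ge\alpha$, every real $\lambda$ and every finite subset of $I$, some one-parameter model and training time satisfy*
$$\big|y(s)-e^{-\lambda^2/2}\cos(\lambda M(s))\big|\le e^{-c_0\alpha}$$
*on that subset. Moreover, $M'(s)/\alpha^{3/2}\to1/(8e)$ when $\alpha\to\infty$ and $\alpha(s-\frac12)\to0$.*

**Proof.** Fix a smooth, compactly supported $\chi:\mathbb R\to[0,1]$ with $\chi(v)=\frac12-\frac v4$ on $[-1,1]$. Set
$$\beta\ell(w,z^0)=\alpha\chi(w/\sqrt\alpha),\qquad\beta\ell(w,z^1)=\tfrac\alpha2(1+\cos\omega w).$$
The homogenization theorem applies with $U(w)=w^2/2+(1-s)\alpha\chi(w/\sqrt\alpha)$ and $\kappa(s)=I_0(\alpha s/2)^{-2}$, where $I_0$ is the modified Bessel function.

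Take $T=1/\kappa(\frac12)$ and write $t(s)=\kappa(s)T$. Then
$$(\ln t)'(s)=-\alpha\,(I_0'/I_0)(\alpha s/2).$$
The ratio $I_0'/I_0$ is less than $1$ and tends to $1$ at infinity. In particular, $t(s)\in[1/e,e]$ on $I$.

Until it leaves $[-\sqrt\alpha,\sqrt\alpha]$, the process $W_t$ equals $\frac14\sqrt\alpha(1-s)(1-e^{-t})$ plus a stationary Ornstein–Uhlenbeck process of unit variance. The supremum of the latter over $[0,e]$ has Gaussian tails. So, up to an error in total variation that is exponentially small in $\alpha$, the variable $W_{t(s)}$ is Gaussian with variance $1$ and mean
$$H(s)=\tfrac14\sqrt\alpha\,(1-s)\big(1-e^{-t(s)}\big).$$

Put $M(s)=H(\frac12)-H(s)$ and $f_w(x)=\cos\big(\lambda(w-H(\frac12))\big)$. Choosing $\omega$ large enough for the finitely many values of $s$ gives the approximation of $y(s)$. The claims about $M'$ follow from
$$M'(s)=\tfrac14\sqrt\alpha\,\Big(1-e^{-t}+(1-s)\,te^{-t}\,\alpha\,(I_0'/I_0)(\alpha s/2)\Big),\qquad t=t(s).\qquad∎$$

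**Proof of Theorem 2.** Let $J=\ln(1/\delta)$, which we may assume is at least $13$. Let $j$ be the even integer in $[J,J+2)$, and let $k'=\max(k,64j)$.

The machine's output is a polynomial $P(s)$. We have $|P-y|\le\delta$ at rational $s$, and by continuity on all of $[0,1]$. For complex $s$ with real part in $[\frac14,\frac34]$,
$$|P(s)|\le\delta^{-Q}\big(|s|+|1-s|\big)^k\le\delta^{-Q}e^{3k(\mathrm{Im}\,s)^2}.$$
Cauchy's estimate with radius $\sqrt{j/k'}$ shows that $|P^{(j)}|/j!\le(e^{Q+3}\sqrt{k'/j})^j$ on $[\frac38,\frac58]$. The same bound holds for every $j$th divided difference of $P$ in that interval.

We construct a model for which one such divided difference has magnitude at least
$$\frac{2^j\delta}{j!\,\Delta^j},\qquad\text{where}\quad\Delta\le\frac C{\beta\sqrt{J(\beta+J)}}. \tag{7}$$
Since $\delta\ge e^{-j}$ and $j!\le j^j$, comparing the two bounds gives $k'\ge e^{-2Q-8}/(j\Delta^2)$. This is at least a constant, depending on $Q$, times $\beta^2(\beta+J)$. For large $\beta$ it exceeds $64j$, so $k'=k$ and the theorem follows. To obtain (7), let $c_1\le\min(c_0,1)$ be a small absolute constant.

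*Case $J\le c_1\beta$.* Apply Lemma 3 with $\alpha=\beta$ and $\lambda=\sqrt J$. Successive extrema of $\cos(\lambda M(s))$ are at most $\Delta=\pi/(c_0\sqrt J\beta^{3/2})$ apart. If $c_1$ is small enough, $I$ contains $j+1$ of them, say $s_0<\dots<s_j$. At these points $P$ alternates in sign, and $|P|\ge\sqrt\delta-e^{-c_0\beta}-\delta\ge\delta$. Its divided difference therefore has magnitude
$$\sum_i\frac{|P(s_i)|}{\prod_{l\ne i}|s_i-s_l|}\ge\sum_i\frac\delta{i!\,(j-i)!\,\Delta^j},$$
which is (7).

*Case $J>c_1\beta$.* Let $g(w)$ take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$ under $\nu$. Use the losses $(1+g)/2$ for $z^0$ and $(1-g)/2$ for $z^1$, and the output $1-g^2$. Under the distribution proportional to $e^{-V}\nu$, the mean output is $F(\beta(s-\frac12))$, where
$$F(\sigma)=\frac1{1+\cosh\sigma}=\int_0^\infty\frac{2v\cos(v\sigma)}{\sinh\pi v}\,dv .$$
Take $j+1$ points centered at $\frac12$ with spacing $\Delta=40/(\beta J)$. For large $\beta$ they lie in $[\frac38,\frac58]$. Approximate $g$ by a smooth function with values in $[-1,1]$, and then take $T$ large. By ergodicity, we can make $y(s)$ lie within $\delta$ of $F(\beta(s-\frac12))$ at these points.

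The corresponding $j$th central difference of $F$ has magnitude
$$\int_0^\infty\big(2\sin(20v/J)\big)^j\frac{2v}{\sinh\pi v}\,dv\ \ge\ 2^{j/2}e^{-J/4}\ \ge\ 3\cdot2^j\delta .$$
For the first inequality, note that the integrand is nonnegative and restrict it to $\pi J/80\le v\le\pi J/40$. Since $P$ is within $2\delta$ of these values of $F$, its $j$th difference has magnitude at least $2^j\delta$. This is (7). ∎

**Remark 2.** Without a bound on $K$, the order must still be $\Omega(\beta^{3/2})$ at small constant accuracy. Lemma 3 with $\lambda=1$ forces a slope of that size near $s=\frac12$, and Bernstein's inequality bounds the slope of a bounded polynomial there by $O(k)$. So no fixed order suffices as the noise vanishes.

The setting (1) is that of Harel et al. (2025), who bound the divergence of the learned distribution from the initial one at all times. Published stability bounds for it include ones that grow with the training time (Mou et al., 2018) and ones that are exponential in $\beta$ (Li et al., 2020). First-order response bounds in terms of dissipation appear in statistical physics (Kwon et al., 2024).

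Several ingredients of our proofs have earlier sources. Step 1 of Lemma 1 draws on the weighted estimates of Davies (1987) and the convexity method of Carbonaro and Dragičević (2020). Complex multiplicative perturbations of elliptic operators, as in Step 2, were studied by Duong and Ouhabaz (1999). The expansion in Lemma 2 is that of von Mises (1947). Extrapolation in $1/n$ goes back to work on Bernstein polynomials (Butzer, 1953) and the jackknife (Schucany et al., 1971).

## 3. Response Kernels

An ordinary kernel machine matches the query against one example at a time. By Remark 2, a predefined kernel of this kind cannot reproduce every model. It can if it is allowed to depend on the data distribution, while remaining independent of the sample.

**Definition 3.** Let $w_t$ be the path of training on $\mu$, and let $\hat y_t(w)=\mathbb E[f_{w_T}(x)\mid w_t=w]$ be the forecast at time $t$ of the final prediction. The *response kernel* is
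$$K_\mu(x,z)=-\beta\int_0^T\mathbb E\big[\nabla\hat y_t(w_t)\cdot\nabla\ell(w_t,z)\big]\,dt .$$

Up to sign, this is the expected loss-weighted path kernel of Domingos (2020), taken along the paths of training on $\mu$, with one change. The gradient of the current prediction is replaced by the gradient of the forecast.

**Theorem 3.** *Suppose that $\nabla\ell(\cdot,z)\in L^2(\nu)$ for each $z$. Let $S=(z_1,\dots,z_m)$ be drawn independently from a finitely supported $\mu$, with $m\ge C\beta^3$. There are signed densities $q_z$ with $\int q_z\,d\nu=1$, independent of $S$ and $m$, such that*
$$\Big(\mathbb E\,\Big\|p_S-\frac1m\sum_{i=1}^mq_{z_i}\Big\|_\mu^2\Big)^{1/2}\le\frac{C\beta^3}m .$$
*Moreover, with $b(x)=y_\mu(x)-\sum_z\mu(z)K_\mu(x,z)$,*
$$\Big(\mathbb E\,\sup_x\Big|y_S(x)-\frac1m\sum_{i=1}^mK_\mu(x,z_i)-b(x)\Big|^2\Big)^{1/2}\le\frac{C\beta^3}m .$$

**Proof.** Put $q_z=p_\mu+Dp_\mu[\mathbf 1_z-\mu]$. The first bound is Lemma 2 with $r=2$. The second follows once we show that $\int f_w(x)\,q_z\,d\nu=K_\mu(x,z)+b(x)$.

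Let $\mu_s=\mu+s(\mathbf 1_z-\mu)$, $h=\beta(\ell(\cdot,z)-L_\mu)$ and $\pi_s=e^{-sh}\pi$. Write the law at time $t$ of training on $\mu_s$ as $u_t\pi_s$. Both $u_t$ and $e^{-sh}$ are bounded elements of $H^1$, so their product is in $H^1$. Since $\partial_t\hat y_t=A_1\hat y_t$, for $0<t<T$ we have
$$\frac d{dt}\int\hat y_tu_t\,d\pi_s=\int\nabla\hat y_t\cdot\nabla(e^{-sh}u_t)\,d\pi-\int\nabla\hat y_t\cdot\nabla u_t\,d\pi_s=-s\int\nabla\hat y_t\cdot\nabla h\;u_t\,d\pi_s .$$
Integrating over time gives
$$\frac{y_{\mu_s}(x)-y_\mu(x)}s=-\int_0^T\!\!\int\nabla\hat y_t\cdot\nabla h\;u_t\,d\pi_s\,dt .$$

The energy identity gives $\int_0^T\!\int|\nabla\hat y_t|^2\,d\pi\,dt\le\frac12$, so $\nabla\hat y_t\cdot\nabla h$ is integrable. The densities of $u_t\pi_s$ with respect to $\nu$ are bounded by $e^\beta$, and by Lemma 1 they converge as $s\to0$. The right side therefore tends to $K_\mu(x,z)-\sum_{z'}\mu(z')K_\mu(x,z')$. The left side tends to $\int f_w(x)\,q_z\,d\nu-y_\mu(x)$, which proves the identity. ∎

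No other choice of kernel improves this rate or extends its range.

**Theorem 4.** *There is an absolute $c>0$ with the following property. Fix $0<\vartheta\le1$. For all large $m$ and all $\beta$ with $\beta^3\ge\vartheta m$, there are a one-parameter model, a distribution $\mu$, a query $x$ and a training time such that*
$$\Big(\mathbb E\,\Big|y_S(x)-\sum_{i=1}^m\psi_i(z_i)\Big|^2\Big)^{1/2}\ge c\,\vartheta$$
*for all functions $\psi_1,\dots,\psi_m$.*

**Proof.** Let $\mu$ be uniform on $\{z^0,z^1\}$. Apply Lemma 3 with $\alpha^3=\vartheta m$ and $\lambda=1$, at the multiples of $1/m$ in $I$.

The variable $\sigma=2\sqrt m(s-\frac12)$ converges in law to a standard Gaussian, and $\alpha(s-\frac12)\to0$ in probability. Hence $M(s)-a\sigma\to0$ in probability, where $a=\sqrt\vartheta/(16e)$. Since the predictions are bounded, $y_S(x)-e^{-1/2}\cos(a\sigma)\to0$ in mean square.

The function $\cos(a\sigma)$ is unchanged when $z^0$ and $z^1$ are swapped, so it is uncorrelated with every function of a single example. Its distance from the sums $\sum_i\psi_i(z_i)$ is therefore its standard deviation. This tends to $(1-e^{-a^2})/\sqrt2$, which is at least a constant times $\vartheta$. ∎

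**Remark 3.** In Theorem 3 the sample enters through a term of size $O(\sqrt{\beta^3/m})$, by Lemma 1, and the error bound is the square of this. The rest of the prediction is $y_\mu$, which can depend on $\mu$ in a highly nonlinear way. No constant depends on the size of the support of $\mu$.

**Remark 4.** Suppose that $f_w$ is instead a probability density, trained with a bounded loss. The first bound in Theorem 3 shows that the expected learned density is within $C\beta^3/m$ of $\frac1m\sum_i\int f_w\,q_{z_i}\,d\nu$, in root mean square $L^1$ distance. This is a kernel density estimate whose kernels integrate to one, although they may take negative values.

After centering, the response kernel is the influence function of the whole training process. Influence functions at a minimum were brought to deep learning by Koh and Liang (2017). The need to propagate an example's effect through the remaining steps appears in Hara et al. (2019) and Schioppa et al. (2023), and Mlodozeniec et al. (2025) study its effect on the distribution of trained models. Theorem 3 adds an error bound that holds at every training time, with no convexity or convergence assumption.

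## 4. Discussion

Domingos (2020) took his identity as evidence against the view that deep networks discover representations. Our results separate the two issues. A model can depend on the data distribution in ways that no predefined kernel of low order captures (Theorem 2). Yet with enough noise, the particular sample acts on it additively (Theorem 3), and the whole learning algorithm is a predefined function of boundedly many examples at a time (Theorem 1). The bound on that number is set by the noise, and adding layers, parameters or training time does not raise it.

He also asked how to trade the accuracy of a superposition against its cost. Theorems 1 and 2 settle the worst-case tradeoff when the cost is the number of examples matched at once and the kernel has polynomial magnitude.

There are two further consequences. Ilyas et al. (2022) observed that the average prediction of networks trained on random subsets of a data set is nearly linear in the subset. Taking $\mu$ to be that data set and sampling with replacement, Theorem 3 proves a statement of this kind for every architecture, and Theorem 4 gives the noise level such a statement requires. Also, (6) holds with any finitely supported data distribution in place of $S$. So for sample sizes $n\ge k/2$, the expected test loss is within $\delta$ of a polynomial in $1/n$ of degree below $\log_2(1/\delta)$, and it can be extrapolated from samples of size at most $k$.

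The scope of the results is limited in several ways. They concern the distribution of the learned weights, in continuous time, with a bounded loss and weight decay matched to the initialization. They are informative when $\beta^3$ is small compared with $m$, which means more noise than is usual in practice. The lower bounds show that going further requires assumptions on the model or the data, and it would be valuable to know which assumptions real networks satisfy. It also remains open where, between $\beta^{3/2}$ and $\beta^3$, the necessary order lies when the kernel may be arbitrarily large.

## References

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

B. Bell, M. Geyer, D. Glickenstein, A. Fernandez, and J. Moore. An exact kernel equivalence for finite classification models. arXiv:2308.00824, 2023.

A. Bensoussan, J.-L. Lions, and G. Papanicolaou. *Asymptotic Analysis for Periodic Structures*. North-Holland, 1978.

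P. L. Butzer. Linear combinations of Bernstein polynomials. *Canadian Journal of Mathematics*, 5, 1953.

A. Carbonaro and O. Dragičević. Convexity of power functions and bilinear embedding for divergence-form operators with complex coefficients. *Journal of the European Mathematical Society*, 22, 2020.

Y. Chen, W. Huang, H. Wang, C. Loh, A. Srivastava, L. Nguyen, and T.-W. Weng. Analyzing generalization of neural networks through loss path kernels. *NeurIPS*, 2023.

Y. Chen, Z. Wang, W. Huang, A. Han, T. Suzuki, and A. Mazumdar. Generalization bound of gradient flow through training trajectory and data-dependent kernel. arXiv:2506.11357, 2025.

E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. *American Journal of Mathematics*, 109, 1987.

P. Domingos. Every model learned by gradient descent is approximately a kernel machine. arXiv:2012.00152, 2020.

X. T. Duong and E. M. Ouhabaz. Complex multiplicative perturbations of elliptic operators: heat kernel bounds and holomorphic functional calculus. *Differential and Integral Equations*, 12, 1999.

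J. Guo, R. Y. He, and J.-M. Morel. Second-order path kernel interpolation formulas in machine learning. arXiv:2606.07495, 2026.

S. Hara, A. Nitanda, and T. Maehara. Data cleansing for models trained with SGD. *NeurIPS*, 2019.

I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, and D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. *NeurIPS*, 2025.

A. Ilyas, S. M. Park, L. Engstrom, G. Leclerc, and A. Madry. Datamodels: predicting predictions from training data. arXiv:2202.00622, 2022.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.

T. Kato. *Perturbation Theory for Linear Operators*. Springer, second edition, 1976.

P. W. Koh and P. Liang. Understanding black-box predictions via influence functions. *ICML*, 2017.

E. Kwon, H.-M. Chun, H. Park, and J. S. Lee. Fluctuation-response inequalities for kinetic and entropic perturbations. arXiv:2411.18108, 2024.

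J. Li, X. Luo, and M. Qiao. On generalization error bounds of noisy gradient methods for non-convex learning. *ICLR*, 2020.

S. Lifson and J. L. Jackson. On the self-diffusion of ions in a polyelectrolyte solution. *Journal of Chemical Physics*, 36, 1962.

B. Mlodozeniec, I. Reid, S. Power, D. Krueger, M. Erdogdu, R. E. Turner, and R. Grosse. Distributional training data attribution: what do influence functions sample? arXiv:2506.12965, 2025.

W. Mou, L. Wang, X. Zhai, and K. Zheng. Generalization bounds of SGLD for non-convex learning: two theoretical viewpoints. *COLT*, 2018.

A. Schioppa, K. Filippova, I. Titov, and P. Zablotskaia. Theoretical and practical perspectives on what influence functions do. arXiv:2305.16971, 2023.

W. R. Schucany, H. L. Gray, and D. B. Owen. On bias reduction in estimation. *Journal of the American Statistical Association*, 66, 1971.

R. von Mises. On the asymptotic distribution of differentiable statistical functions. *Annals of Mathematical Statistics*, 18, 1947.
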